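# Blind Deconvolution with One-sided Regularization: Escape, Selection, and Rotation of Bregman Proximal DCAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman proximal DC algorithm (BPDCA) and its extrapolated version (BPDCAe) have been used for blind deconvolution with an $\ell_1$ penalty on the filter alone. This problem has no nontrivial minimizer, and we ask what the algorithms compute. Under a nondegeneracy condition on the operators, every run that does not collapse escapes to infinity at the exact order $k^{1/5}$, with or without extrapolation. With a constant extrapolation weight, the normalized signal converges and is selected by an explicit implicit regularizer. That regularizer depends on the DC decomposition, which BPDCA itself does not see. With the restarted weights of BPDCAe, convergence can fail. For every restart period $N\ge4$, we construct an instance on which every non-collapsing run circles a closed curve of exact solutions forever. We prove the corresponding results for the squared $\ell_2$ penalty as well.

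**Keywords:** Blind deconvolution, DC optimization, Bregman proximal DC algorithms, implicit regularization, restart

## 1. Introduction

Suppose that a filter $\tilde Bh$ and a signal $\tilde Ax$ in $\mathbb R^m$ are observed through their circular convolution. The operators are known, while $h\in\mathbb R^{d_1}$ and $x\in\mathbb R^{d_2}$ are not. In the Fourier domain, the data $y$ are modeled by $\mathcal B(h,x):=Bh\odot\overline{Ax}$, where $B$ and $\overline A$ are the unitary Fourier transforms of $\tilde B$ and $\tilde A$. Takahashi, Tanaka, and Ikeda [1] applied BPDCA and BPDCAe [2] to this model. All their experiments solve

$$
\min_{z=(h,x)\in K}\ \Psi(z):=F(z)+G(z),\qquad F(z)=\tfrac12\|\mathcal B(h,x)-y\|^2,\quad G(z)=\theta\|h\|_p^p, \tag{1}
$$

with $\theta>0$, $p\in\{1,2\}$, and $K$ the nonnegative orthant. We allow $K=K_1\times K_2$, where each factor is a whole space or a nonnegative orthant.

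Replacing $(h,x)$ by $(h/t,tx)$ with $t>1$ preserves $F$ and lowers $G$. Hence (1) has no stationary point with $h\ne0$. This degeneracy of partially regularized models is known [3, Proposition 1]; see also [4]. The convergence theory of [2], on which [1, Corollary 2] rests, assumes bounded level sets and does not cover (1). Nevertheless, the experiments in [1] produce good images, and BPDCAe produces better ones than BPDCA. *Where do the iterates go, and does extrapolation change only their speed or also their destination?*

We answer in three steps.

1. Extrapolation does not change the order of the speed. Every non-collapsing run has $\|x^k\|\asymp k^{1/(p+4)}$, whatever the Kurdyka–Łojasiewicz (KL) exponent of $F$ (Theorem 1).
2. It does change the rule that selects the destination. With step size $\lambda$ and constant weight $\beta$, the direction of $x^k$ converges, and the implicit regularizer is
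$$
J_\beta(h,x)=\|h\|_p^p\,Q_\beta(x)^p,\qquad Q_\beta(x)=\big((1-\beta)\|x\|_2^4+\beta\lambda\|Ax\|_4^4\big)^{1/4} \tag{2}
$$
(Theorem 2). The term $\|Ax\|_4^4$ does not occur in (1). It is added and subtracted in the DC decomposition.
3. With periodic restarts, there may be no destination. The direction of $x^k$ can turn through an angle of order $\log k$ (Theorem 3).

The closest convergence results concern gradient flows. Kurdyka, Mostowski, and Parusiński [5] proved Thom's gradient conjecture. Grandjean [6] proved its semialgebraic analogue at infinity, and Do, Jentzen, and Kuckuck [7] extended it to all definable $C^1$ potentials. From [5] we borrow the idea of multiplying the objective gap by a power of the radius. These theorems do not cover non-smooth Bregman iterations with momentum. The conjecture at infinity can fail for specially designed metrics [8]. In Theorem 3, a standard restart rule produces the failure, and for $p=2$ the objective is a quartic polynomial.

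Gunasekar et al. [9] showed that primal momentum can change the limit of mirror descent, and Niu [10] showed that a DC decomposition determines a Hessian metric for the flow of the DC algorithm. We know of no earlier explicit regularizer such as (2), or of an example in which restarts destroy directional convergence.

Section 2 recalls the algorithms and proves Theorems 1 and 2. Section 3 constructs the rotating instance. Section 4 states what remains open.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb C^m$ is regarded as a real inner product space, and $\|d\|_M^2=\langle d,Md\rangle$. Subscripts $h$ and $x$ denote blocks of a vector. We write $\delta_K$ for the indicator function and $\partial$ for the limiting subdifferential. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ refer to large $k$, with constants that may depend on the instance and the run.

## 2. Asymptotic Analysis

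### 2.1. DC Decomposition and Bregman Proximal DC Algorithms

The decomposition of [1] is $F=F_1-F_2$, where

$$
F_1(z)=\tfrac14\sum_{j}\big(|(Bh)_j|^2+|(Ax)_j|^2\big)^2+\tfrac12\big(\|y\odot Bh\|^2+\|Ax\|^2+\|y\|^2\big).
$$

Both $F_1$ and $F_2$ are convex. Let $H(z)=\frac14\|z\|^4+\frac12\|z\|^2$, and let $D_H$ be its Bregman distance. By [1, Theorem 1], $LH-F_1$ is convex for

$$
L=\sum_j\big(3\|B_j\|^4+3\|A_j\|^4+\|B_j\|^2\|A_j\|^2+|y_j|^2\|B_j\|^2+\|A_j\|^2\big), \tag{3}
$$

where $A_j$ and $B_j$ are the rows of $A$ and $B$.

**Definition 1 (Run).** Fix $0<\lambda<1/L$ and $\rho\in[0,1)$. A *run* is a sequence with $z^{-1}=z^0\in K$ and

$$
\begin{aligned}
w^k&=z^k+\beta_k(z^k-z^{k-1}),\\
z^{k+1}&=\operatorname*{argmin}_{z\in K}\Big\{\langle\nabla F_1(w^k)-\nabla F_2(z^k),z\rangle+G(z)+\tfrac1\lambda D_H(z,w^k)\Big\},
\end{aligned}
$$

where the weights $\beta_k\in[0,1]$ satisfy

$$
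D_H(z^k,w^k)\le\rho D_H(z^{k-1},z^k). \tag{4}
$$

We consider three choices of weights.

- *BPDCA* takes $\beta_k=0$. It depends only on $F$, and not on its decomposition.
- *Constant extrapolation* takes $\beta_k=\beta$ with $\beta^2<\rho$, and uses $0$ instead if (4) would fail.
- *BPDCAe* uses $\bar\beta_j=(t_{j-1}-1)/t_j$, where $t_{-1}=t_0=1$ and $t_{j+1}=(1+\sqrt{1+4t_j^2})/2$. As in [11], $j$ counts the iterations since the last restart. A restart occurs when $N$ divides $k$, when (4) would fail, or when $w^k$ would leave the interior of $K$.

**Assumption 1.** $\mathcal B(h,x)\ne0$ for all nonzero $h\in K_1$ and $x\in K_2$.

We assume this throughout. It holds for injective operators with enough zero padding to make the convolution linear, since a product of nonzero polynomials is nonzero. It also holds on orthants if all columns of $\tilde A$ and $\tilde B$ have positive sums, as the zero frequency shows. By compactness, it gives $\|\mathcal B(h,x)\|\asymp\|h\|\|x\|$ on $K$.

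We use the semialgebraic case of the non-smooth KL inequality.

**Lemma 1 ([12]).** *Let $\phi:\mathbb R^n\to(-\infty,+\infty]$ be lower semicontinuous and semialgebraic, let $\Omega$ be bounded, and let $c\in\mathbb R$. There are $\alpha\in[1/2,1)$ and $C,\eta>0$ such that $|\phi(z)-c|^\alpha\le C\|\xi\|$ whenever $z\in\Omega$, $|\phi(z)-c|<\eta$, and $\xi\in\partial\phi(z)$.*

### 2.2. Escape to Infinity

For a run, put

$$
r_k=\|x^k\|,\qquad \Delta^k=z^{k+1}-z^k,\qquad \ell_k=\|\Delta^k\|+\|\Delta^{k-1}\|,\qquad \nu_k=r_k^{p+3}\ell_k .
$$

The *normalized iterate* is $(u^k,v^k)=(r_kh^k,\,x^k/r_k)$. It represents the same reconstruction as $z^k$.

**Theorem 1.** *For every run, $\Psi(z^k)$ converges to some $c\le\frac12\|y\|^2$. If equality holds, then $\mathcal B(z^k)\to0$, and we say that the run collapses. Otherwise, and in particular whenever $\Psi(z^0)<\frac12\|y\|^2$,*

$$
\|x^k\|\asymp\|h^k\|^{-1}\asymp k^{1/(p+4)},\qquad |\Psi(z^k)-c|\lesssim k^{-p/(p+4)}\lesssim\Psi(z^k)-\inf_K\Psi .
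$$

*In this case there is also $\kappa\in(0,1]$ such that*

$$
r_k\ell_k\to0,\qquad \nu_k\gtrsim1,\qquad \sum_{j\le k}\nu_j\lesssim k,\qquad |F(z^{k+1})-c|\lesssim r_k^{-p-\kappa}\nu_k. \tag{5}
$$

*Proof.* **Step 1: descent and subgradients.** We begin with the descent argument of [2]. Put $D_k=D_H(z^{k-1},z^k)$. The three-point inequality for the subproblem gives

$$
\langle\nabla F_1(w^k)-\nabla F_2(z^k),\Delta^k\rangle+G(z^{k+1})-G(z^k)\le\tfrac1\lambda\big(D_H(z^k,w^k)-D_{k+1}-D_H(z^{k+1},w^k)\big).
$$

Convexity of $F_1$, $F_2$, and $LH-F_1$ gives

$$
F(z^{k+1})-F(z^k)\le\langle\nabla F_1(w^k)-\nabla F_2(z^k),\Delta^k\rangle+LD_H(z^{k+1},w^k).
$$

By (4), the energy $E_k=\Psi(z^k)+\frac{1+\rho}{2\lambda}D_k$ therefore satisfies

$$
E_k-E_{k+1}\ge\tfrac{1-\rho}{2\lambda}(D_k+D_{k+1}).
$$

Thus $E_k$ decreases to some $c\le\Psi(z^0)$, while $D_k\to0$ and $\Psi(z^k)\to c$. The bound on $\Psi$ and Assumption 1 show that $\|h^k\|(1+r_k)$ is bounded.

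We have $(1+\|z\|^2)I\preceq\nabla^2H(z)\preceq3(1+\|z\|^2)I$. Hence $\ell_k\to0$, and then

$$
E_k-E_{k+1}\gtrsim D_k+D_{k+1}\asymp(1+r_k^2)\ell_k^2\to0. \tag{6}
$$

The optimality condition of the subproblem shows that

$$
\xi^{k+1}:=\tfrac1\lambda\big(\nabla H(w^k)-\nabla H(z^{k+1})\big)+\nabla F_1(z^{k+1})-\nabla F_1(w^k)-\nabla F_2(z^{k+1})+\nabla F_2(z^k) \tag{7}
$$

belongs to $\nabla F(z^{k+1})+\partial(G+\delta_K)(z^{k+1})$. All the Hessians involved are $O(1+\|z\|^2)$, so $\|\xi^{k+1}\|\lesssim(1+r_k^2)\ell_k$.

**Step 2: collapse or escape.** A normal vector to a cone is orthogonal to its base point. Euler's identity therefore gives

$$
\langle\xi_h^k,h^k\rangle-pG(z^k)=\langle\xi_x^k,x^k\rangle=\langle\mathcal B(z^k)-y,\mathcal B(z^k)\rangle. \tag{8}
$$

It follows that

$$
\Psi(z^k)=\tfrac12\|y\|^2-\tfrac12\|\mathcal B(z^k)\|^2-(p-1)G(z^k)+\langle\xi^k_h,h^k\rangle .
$$

The last term is $O((1+r_{k-1})\ell_{k-1})$ and tends to zero. Hence $c\le\frac12\|y\|^2$, and equality forces $\mathcal B(z^k)\to0$.

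Now let $c<\frac12\|y\|^2$. Then $\|\mathcal B(z^k)\|\gtrsim1$, so $\|u^k\|\asymp1$, $r_k\gtrsim1$, and $G(z^k)\asymp r_k^{-p}$. Also $r_{k+1}/r_k\to1$. By (8), $r_k^{-p}\lesssim r_k^3\ell_k$, which is $\nu_k\gtrsim1$. Since $r_k\ell_k\to0$, this forces $r_k\to\infty$. In particular, $F(z^k)\to c$.

**Step 3: the gap $e_k=E_k-c$ has order $r_k^{-p}$.** By (6) and $\nu_k\gtrsim1$,

$$
e_k-e_{k+1}\gtrsim r_k^{-p-1}\ell_k\gtrsim|r_k^{-p}-r_{k+1}^{-p}|.
$$

Summing from $k$ to infinity gives $e_k\gtrsim r_k^{-p}$.

For the converse, let $\zeta$ be the subgradient of $\|\cdot\|_p^p$ that occurs in $\xi^{k+1}$, so that $\|\zeta\|\lesssim r_k^{1-p}$. By scale invariance,

$$
\big(r_{k+1}^{-1}(\xi_h^{k+1}-\theta\zeta),\ r_{k+1}\xi_x^{k+1}\big)\in\partial(F+\delta_K)(u^{k+1},v^{k+1}).
$$

This vector is $O(r_k^3\ell_k)$, and the normalized iterates are bounded. Lemma 1 yields

$$
|F(z^{k+1})-c|^\alpha\lesssim r_k^3\ell_k=r_k^{-p}\nu_k. \tag{9}
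$$

Let $C_0=\sup_jr_j^pG(z^j)$, and suppose that $r_{k+1}^pe_{k+1}\ge2C_0$. Then $e_{k+1}\lesssim|F(z^{k+1})-c|+D_{k+1}$. Since $D_{k+1}^\alpha\le D_{k+1}^{1/2}\lesssim r_k\ell_k$, we get $e_{k+1}^\alpha\lesssim r_k^3\ell_k$. Consequently,

$$
\frac{e_k}{e_{k+1}}-1\gtrsim e_{k+1}^{\alpha-1}\frac{\ell_k}{r_k},\qquad\text{whereas}\qquad \frac{r_{k+1}^p}{r_k^p}-1\lesssim\frac{\ell_k}{r_k}.
$$

Because $e_{k+1}^{\alpha-1}\to\infty$, we conclude that $r_{k+1}^pe_{k+1}\le\max\{2C_0,r_k^pe_k\}$ for all large $k$. Thus $e_k\asymp r_k^{-p}$.

Since $D_k\lesssim e_k$, both $|\Psi(z^k)-c|$ and $|F(z^k)-c|$ are $O(r_k^{-p})$. By (9), we also have $|F(z^{k+1})-c|\lesssim r_k^{-p/\alpha}\nu_k^2$. The geometric mean of these two bounds is the last estimate in (5), with $\kappa=p(1/\alpha-1)/2$.

**Step 4: the exponent.** Put $b=(p+4)/p$. By (6), $e_k-e_{k+1}\gtrsim e_k^{1+b}\nu_k^2$, so $e_{k+1}^{-b}-e_k^{-b}\gtrsim\nu_k^2$. Therefore

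$$
k\lesssim\sum_{j<k}\nu_j^2\lesssim r_k^{p+4}.
$$

On the other hand, $|r_{j+1}^{p+4}-r_j^{p+4}|\lesssim\nu_j$. The Cauchy–Schwarz inequality gives

$$
r_k^{p+4}\lesssim\sum_{j<k}\nu_j\lesssim\big(k\,r_k^{p+4}\big)^{1/2}.
$$

Hence $r_k^{p+4}\asymp k$ and $\sum_{j\le k}\nu_j\lesssim k$. Finally, rescaling shows that $\inf_K\Psi=\inf_KF$, so $\Psi(z^k)-\inf_K\Psi\ge G(z^k)\asymp k^{-p/(p+4)}$. ∎

In particular, if a non-collapsing run approaches the infimum, its objective gap has exact order $k^{-1/5}$ for $p=1$ and $k^{-1/3}$ for $p=2$.

### 2.3. Selection under Constant Extrapolation

Let $\mathbf P(x)$, $\mathbf S(x)$, and $\mathbf R(x)$ be the Hessians at $(0,x)$ of the quartic parts of $H$, $F_1$, and $F$. They are block diagonal, and their $x$-blocks are, respectively,

$$
P(x)=\nabla^2\tfrac14\|x\|^4,\qquad S(x)=\nabla^2\tfrac14\|Ax\|_4^4,\qquad 0.
$$

The matrix $\mathbf R$ is positive semidefinite. Using convexity of $F_2$ and $LH-F_1$ at $(0,tx)$ and letting $t\to\infty$, we obtain

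$$
0\preceq\lambda\mathbf R\preceq\lambda\mathbf S\preceq\mathbf P. \tag{10}
$$

**Lemma 2.** *For a non-collapsing run, with the matrices evaluated at $x^k$,*

$$
\lambda\xi^{k+1}=-\mathbf P\Delta^k+\beta_k(\mathbf P-\lambda\mathbf S)\Delta^{k-1}+\lambda\mathbf R\Delta^k+O(\ell_k), \tag{11}
$$

$$
\Psi(z^k)-\Psi(z^{k+1})\ge-\langle\xi^{k+1},\Delta^k\rangle+\tfrac12\|\Delta^k\|_{\mathbf R}^2-O(\ell_k^2). \tag{12}
$$

*Proof.* The points $z^k$, $w^k$, and $z^{k+1}$ lie within $O(1/r_k)$ of $(0,x^k)$. In that region the third derivatives are $O(r_k)$, and the non-quartic terms have constant Hessians. Hence the Hessians of $H$, $F_1$, and $F$ equal $\mathbf P$, $\mathbf S$, and $\mathbf R$ up to $O(1)$. Substituting in (7) gives (11). Expanding $F$ at $z^{k+1}$ and using convexity of $G+\delta_K$ gives (12). ∎

The Hessian of $H$ varies by a factor $1+o(1)$ between $z^{k-1}$ and a proposed $w^k$. So a proposed weight $\beta$ gives $D_H(z^k,w^k)=(1+o(1))\beta^2D_k$. Thus (4) eventually rejects no proposal if the proposed squared weights have supremum below $\rho$. The next theorem therefore covers both BPDCA and constant extrapolation.

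**Theorem 2.** *Consider a non-collapsing run with $\beta_k=\beta\in[0,1)$ for all large $k$. Let $Q=Q_\beta$ and $J=J_\beta$ be as in (2).*

1. *We have $\sum_k\|v^{k+1}-v^k\|<\infty$, so $v^k$ converges to some $\bar v$. The fit $\mathcal B(z^k)$ converges. The filter $u^k$ converges if $\mathcal B(\cdot,\bar v)$ is injective, which always holds when $K_1=\mathbb R^{d_1}$.*
2. *Put $\varepsilon_k=\theta Q(x^k)^{-p}\to0$. Along a subsequence, $(u^k,v^k)$ tends to a stationary point $(\bar u,\bar v)$ of $F$ on $K$, and*
$$
\operatorname{dist}\big(0,\ \partial(F+\varepsilon_kJ+\delta_K)(u^k,v^k)\big)=o(\varepsilon_k). \tag{13}
$$
3. *With $\gamma=J(\bar u,\bar v)>0$,*
$$
Q(x^k)^{p+4}\sim\tfrac{p(p+4)}3\lambda\theta\gamma\,k,\qquad \Psi(z^k)-c\sim\theta\gamma\,Q(x^k)^{-p}.
$$

*Proof.* Write $Q_k=Q(x^k)\asymp r_k$. Inside estimates we drop the index from $r_k$, $\ell_k$, and $\nu_k$.

**Step 1: removing the radial motion.** The $x$-block of $\mathbf P-\beta(\mathbf P-\lambda\mathbf S)$ is $\nabla^2(Q^4/4)$. By homogeneity, it maps $x$ to $3Q^4\nabla\log Q$. Define

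$$
n^k=\frac{\lambda pG(z^{k+1})}{3Q_{k+1}^4}(0,x^{k+1}),\qquad \hat\Delta^k=\Delta^k-n^k,\qquad \hat\xi=\xi^{k+1}+pG(z^{k+1})\big(0,\nabla\log Q(x^{k+1})\big).
$$

Then $\|n^k\|\asymp r^{-p-3}\lesssim\ell$ and $\mathbf Rn^k=0$. Since $|G(z^{k+1})-G(z^k)|\lesssim r^{1-p}\ell$, we also have $\|n^k-n^{k-1}\|\lesssim r^{-2}\ell$. The matrices at $x^k$ and $x^{k+1}$ differ by $O(1)$. Hence (11) becomes

$$
\lambda\hat\xi=-\mathbf P\hat\Delta^k+\beta(\mathbf P-\lambda\mathbf S)\hat\Delta^{k-1}+\lambda\mathbf R\hat\Delta^k+O(\ell). \tag{14}
$$

By (8), $\langle\hat\xi_x,x^{k+1}\rangle=\langle\xi_h^{k+1},h^{k+1}\rangle=O(r\ell)$. Therefore

$$
\langle\hat\xi,n^k\rangle=O(r^{-p-3}\ell)=O(\ell^2). \tag{15}
$$

Put $\mu_k=r^{p+3}(\|\hat\Delta^k\|+\|\hat\Delta^{k-1}\|)$. Then $\nu\lesssim1+\mu_k$.

**Step 2: a rescaled energy.** Let

$$
W_k=Q_k^p(\Psi(z^k)-c)=Q_k^p(F(z^k)-c)+\theta J(z^k),
$$

which is bounded by Theorem 1. We have

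$$
W_k-W_{k+1}=Q_k^p\big(\Psi(z^k)-\Psi(z^{k+1})\big)-(Q_{k+1}^p-Q_k^p)\big(G(z^{k+1})+F(z^{k+1})-c\big),
$$

$$
Q_{k+1}^p-Q_k^p=pQ_k^p\langle\nabla\log Q(x^{k+1}),\Delta_x^k\rangle+O(r^{p-2}\ell^2)=O(r^{-4}\nu).
$$

By (5), the term containing $F(z^{k+1})-c$ is $O(r^{-p-4-\kappa}\nu^2)$. The same bound holds for $r^p\ell^2=r^{-p-6}\nu^2$. Thus (12) and (15) give

$$
W_k-W_{k+1}\ge Q_k^p\Big(-\langle\hat\xi,\hat\Delta^k\rangle+\tfrac12\|\hat\Delta^k\|^2_{\mathbf R}\Big)-O(r^{-p-4-\kappa}\nu^2).
$$

Insert (14), and bound the cross term by Young's inequality in the seminorm of $\mathbf P-\lambda\mathbf S$. By (10), $\beta(\mathbf P-\lambda\mathbf S)+\lambda\mathbf R\preceq\mathbf P$. So the expression in parentheses is at least

$$
\tfrac1{2\lambda}\big(\|\hat\Delta^k\|_{\mathbf P}^2-\beta\|\hat\Delta^{k-1}\|_{\mathbf P}^2\big)-O(\ell^2).
$$

Set $T_k=Q_k^p\|\hat\Delta^{k-1}\|^2_{\mathbf P(x^k)}$ and $V_k=W_k+\frac{1+\beta}{4\lambda}T_k$. Since $Q_k^p\|\hat\Delta^k\|^2_{\mathbf P(x^k)}=T_{k+1}+O(r^p\ell^2)$,

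$$
V_k-V_{k+1}\ge\tfrac{1-\beta}{4\lambda}(T_k+T_{k+1})-O\big(r^{-p-4-\kappa}(1+\mu_k^2)\big).
$$

Here $T_k+T_{k+1}\asymp\mu_k^2/k$. Put $a=\kappa/(2p+8)$ and $\sigma_k=\mu_k+k^{-a}$, so that $k^{-a}\asymp r^{-\kappa/2}$. For a large constant $C$, the sequence $V_k+Ck^{-2a}$ eventually decreases to a finite limit $W_\infty$. Its excess $U_k$ over that limit satisfies

$$
U_k-U_{k+1}\gtrsim\sigma_k^2/k. \tag{16}
$$

In particular, $T_k\to0$ and $W_k\to W_\infty$.

**Step 3: finite length.** Choose an integer $q\ge2p/\kappa$. On $K\times(0,\infty)$ define the semialgebraic function

$$
\mathcal W(u,v,s)=s^{-q}(F(u,v)-c)+\theta J(u,v),
$$

and set it to $+\infty$ elsewhere. With $s_k=Q_k^{-p/q}$, we have $\mathcal W(u^k,v^k,s_k)=W_k$.

Both $F$ and $J$ are scale invariant. Hence $\mathcal W$ has a subgradient at $(u^{k+1},v^{k+1},s_{k+1})$ whose $(u,v)$-part is

$$
Q_{k+1}^p\big(r_{k+1}^{-1}\hat\xi_h,\ r_{k+1}\hat\xi_x\big)=O(\mu_k+r^{-2}\nu)=O(\sigma_k), \tag{17}
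$$

by (14). Its $s$-part is $O(r^{p/q-\kappa}\nu)=O(\sigma_k)$, by (5).

Apply Lemma 1 to the lower semicontinuous hull of $\max\{\mathcal W,\inf_jW_j-1\}$. This function agrees with $\mathcal W$ near each of our points. We obtain $|W_{k+1}-W_\infty|^{\alpha'}\lesssim\sigma_k$ for some $\alpha'\in[1/2,1)$. The other two terms of $U_{k+1}$ tend to zero and are $O(\sigma_k^2)$. Thus $U_{k+1}^{\alpha'}\lesssim\sigma_k$.

We finish with the usual KL summation [13], weighted by $1/k$. By concavity and (16),

$$
U_k^{1-\alpha'}-U_{k+1}^{1-\alpha'}\gtrsim\frac{\sigma_k^2}{k\sigma_{k-1}}\ge\frac{2\sigma_k}k-\frac{\sigma_{k-1}}{k-1}.
$$

Hence $\sum_k\sigma_k/k<\infty$. Since $n_x^k$ is a vanishing multiple of $x^{k+1}$,

$$
\|v^{k+1}-v^k\|\lesssim\|\hat\Delta^k\|/r\lesssim\sigma_k/k .
$$

**Step 4: the limit.** The $u$-part of the subgradient used for (9) is $O(r\ell+r^{-p})$ and tends to zero. So every cluster point $u$ of $u^k$ minimizes the convex function $F(\cdot,\bar v)$ on $K_1$. Then $\mathcal B(u,\bar v)$ is the unique nearest point to $y$ in the convex set $\mathcal B(K_1,\bar v)$. This proves the first assertion.

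Choose a subsequence with $\sigma_k\to0$ and $u^{k+1}\to\bar u$. Dividing (17) by $Q_{k+1}^p$ gives (13), and passing to the limit gives stationarity. By (5), $\theta J(z^{k+1})=W_{k+1}+O(\sigma_k)$ for all large $k$. Hence $W_\infty=\theta\gamma$, which gives the formula for $\Psi(z^k)-c$.

Finally, expanding $Q^{p+4}$ at $x^{k+1}$ and using $\Delta^k=n^k+\hat\Delta^k$, we find

$$
Q_{k+1}^{p+4}-Q_k^{p+4}=\tfrac{p(p+4)}3\lambda\theta J(z^{k+1})+O(\sigma_k)=\tfrac{p(p+4)}3\lambda W_{k+1}+O(\sigma_k).
$$

Kronecker's lemma gives $\sum_{j\le k}\sigma_j=o(k)$, and summation completes the proof. ∎

**Corollary 1.** *In Theorem 2, suppose that $K=\mathbb R^{d_1+d_2}$ and $c=0$. Suppose also that $D\mathcal B(\bar u,\bar v)$ maps onto the real span $Y$ of the range of $\mathcal B$. Then $(u^k,v^k)$ converges to a Karush–Kuhn–Tucker point of*

$$
\min J_\beta(h,x)\quad\text{subject to}\quad\mathcal B(h,x)=y.
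$$

*Proof.* The vectors $\eta^k=(y-\mathcal B(z^k))/\varepsilon_k$ lie in $Y$. Along the subsequence in (13), $D\mathcal B(u^k,v^k)^{\mathsf T}\eta^k\in\partial J_\beta(u^k,v^k)+o(1)$. Surjectivity makes these $\eta^k$ bounded, and any cluster point is a multiplier. ∎

**Remark 1.** The selection problem does not contain $\theta$. For BPDCA with $p=1$, its objective is $\|h\|_1\|x\|_2$. Suppose that $\tilde B$ is zero padding and $\tilde A$ is an isometry. Young's convolution inequality then shows that the no-blur solution minimizes this objective whenever it is feasible. The pitfall described in [4] can thus arise even though the signal is not penalized.

## 3. Rotation under Restarts

In this section $K=\mathbb R^{d_1+d_2}$, and BPDCAe is run with

$$
\max_{j<N}\bar\beta_j^2<\rho<1. \tag{18}
$$

For example, $N=200$ and $\rho=0.99$ satisfy (18). By the observation after Lemma 2, a non-collapsing run eventually has $\beta_k=\bar\beta_{k\bmod N}$.

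### 3.1. Motion over One Period

Define

$$
\Pi_0=1,\qquad \Pi_j(t)=1+\bar\beta_j(1-t)\Pi_{j-1}(t),\qquad \Pi=\sum_{j=0}^{N-1}\Pi_j .
$$

We have $\bar\beta_0=\bar\beta_1=0$ and $\bar\beta_j>0$ for $j\ge2$. So for $N\ge2$, the polynomial $\Pi$ has degree $N-2$ and is positive on $[0,1]$. Put

$$
\mathcal M(x)=\Pi(\lambda P^{-1}S)P^{-1}=P^{-1/2}\,\Pi(\lambda P^{-1/2}SP^{-1/2})\,P^{-1/2}.
$$

By (10), this matrix is positive definite. It is homogeneous of degree $-2$ in $x$.

**Lemma 3.** *Consider a non-collapsing run, and let $\hat\ell_k=\sum_{j=k-1}^{k+N-1}\ell_j$. For large multiples $k$ of $N$,*

$$
x^{k+N}-x^k=-\lambda\mathcal M(x^k)\nabla_xF(z^k)+O(r_k^{-2}\hat\ell_k).
$$

*Proof.* Here $\xi_x^j=\nabla_xF(z^j)$. During one period, $P$ and $S$ change by $O(1)$. The gradient $\nabla_xF$ changes by $O(\hat\ell_k)$, because the $x$-rows of $\mathbf R$ vanish. For $0\le j<N$, the $x$-part of (11) therefore reads

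$$
P\Delta_x^{k+j}=\bar\beta_j(P-\lambda S)\Delta_x^{k+j-1}-\lambda\nabla_xF(z^k)+O(\hat\ell_k),
$$

with the matrices evaluated at $x^k$. By induction,

$$
\Delta_x^{k+j}=-\lambda\Pi_j(\lambda P^{-1}S)P^{-1}\nabla_xF(z^k)+O(r_k^{-2}\hat\ell_k).
$$

Summing over $j$ proves the claim. ∎

Now let $d_2=2$, and write $x=r\,v(\varphi)$ with $v(\varphi)=(\cos\varphi,\sin\varphi)$. Express matrices at $v(\varphi)$ in the orthonormal frame $(v,v')$. Define

$$
\omega(\varphi)=\mathcal M_{21}/\mathcal M_{22},
$$

and let $\bar\omega$ be the mean of this $\pi$-periodic function. It measures how a radial force is deflected sideways. If $\mathcal M^{-1}$ were $\nabla^2(Q^4/4)$, as in the constant-weight case, we would have $\omega=-\frac{d}{d\varphi}\log Q(v(\varphi))$ and $\bar\omega=0$. Restarts break this identity.

**Lemma 4.** *Fix $\lambda\in(0,1)$. Suppose that $\|Ax\|_4^4=r^4(1+\epsilon\chi(\varphi))$, where $\chi=\cos2\varphi+\sin4\varphi$. As $\epsilon\to0$,*

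$$
\bar\omega=\frac{\lambda^3\,(3\Pi'\Pi''-\Pi\Pi''')(\lambda)}{32\,\Pi(\lambda)^2}\,\epsilon^3+O(\epsilon^4).
$$

*If $N\ge4$, the polynomial $3\Pi'\Pi''-\Pi\Pi'''$ is not identically zero.*

*Proof.* On the unit circle, $P=\operatorname{diag}(3,1)$. The Hessian in polar coordinates gives

$$
P^{-1/2}SP^{-1/2}=I+\epsilon\begin{pmatrix}\chi&f\\ f&g\end{pmatrix},\qquad f=\tfrac{\sqrt3}4\chi',\quad g=\chi+\tfrac14\chi''=-3\sin4\varphi .
$$

Write $\Pi(\lambda+\lambda t)/\Pi(\lambda)=1+a_1t+a_2t^2+a_3t^3+\cdots$. Then

$$
\sqrt3\,\omega=\frac{\epsilon a_1f+\epsilon^2a_2f(\chi+g)+\epsilon^3a_3f(\chi^2+\chi g+g^2+f^2)}{1+\epsilon a_1g+\epsilon^2a_2(f^2+g^2)}+O(\epsilon^4).
$$

Each $f\chi^j$ is a derivative and has mean zero. Each $fg^j$ also has mean zero. Indeed, $\chi'=-2\sin2\varphi+4\cos4\varphi$, the function $g^j\sin2\varphi$ changes sign under $\varphi\mapsto\varphi+\pi/2$, and $g^j\cos4\varphi$ is a derivative.

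Up to order three, the only remaining term is $\epsilon^3(a_3-a_1a_2)(f\chi g+f^3)$. The means of $\chi\chi'g$ and $(\chi')^3$ are $3/2$ and $-12$. So the mean of $f\chi g+f^3$ is

$$
\tfrac{6\sqrt3}{16}-\tfrac{9\sqrt3}{16}=-\tfrac{3\sqrt3}{16}.
$$

Thus $\bar\omega=\frac3{16}(a_1a_2-a_3)\epsilon^3+O(\epsilon^4)$. Substituting $a_j=\lambda^j\Pi^{(j)}(\lambda)/(j!\,\Pi(\lambda))$ gives the formula.

If $\Pi$ has degree $n$ and leading coefficient $b$, the coefficient of $t^{2n-3}$ in $3\Pi'\Pi''-\Pi\Pi'''$ is $2n(n^2-1)b^2$. This is nonzero for $n=N-2\ge2$. ∎

### 3.2. An Instance with No Limit

**Theorem 3.** *Let $N\ge4$ and $p\in\{1,2\}$. There are real injective operators $\tilde A,\tilde B$ with $d_2=2$ satisfying Assumption 1, noiseless data $y$, and a nonempty open interval of step sizes in $(0,1/L)$ with the following property.*

*For every step size in this interval, every $\theta>0$, and every $\rho$ satisfying (18), every non-collapsing run of BPDCAe satisfies*

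$$
F(z^k)\to0,\qquad v^k=v(\varphi_k),\qquad \varphi_{k+1}-\varphi_k\to0,\qquad |\varphi_k|\asymp\log k .
$$

*The cluster set of $(u^k,v^k)$ is a closed curve consisting of all normalized exact solutions. These conclusions hold in particular for all $z^0$ in the nonempty open set $\{\Psi<\frac12\|y\|^2\}$.*

*Proof.* We prescribe the rows of $A$ and $B$ and the entries of $y$ at $M+5$ positive frequencies. We take their conjugates at the negative frequencies and zero at frequency zero. Then $m=2M+11$, and the operators and data are real in the original domain.

**Step 1: five frequencies removed by the filter.** At five frequencies, indexed by $j=0,\dots,4$, set

$$
(Bh)_j=0,\qquad y_j=0,\qquad (Ax)_j=\alpha_j\,r\cos(\varphi-\pi j/5).
$$

The functions $\cos^4(\varphi-\pi j/5)$ form a basis of the binary quartics restricted to the circle, and their sum is $15/8$. For small $\epsilon$ we can therefore choose $\alpha_j>0$, with $\alpha_j^4$ near $4/15$, so that these rows and their conjugates contribute exactly $r^4(1+\epsilon\chi)$ to $\|Ax\|_4^4$. Their contribution to (3) is near $8+10\sqrt{4/15}<14$.

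Choose $\lambda\in(0,1/14)$ that is not a root of the polynomial in Lemma 4, and then a small $\epsilon\ne0$. Let $\omega_0$ be the function $\omega$ for these rows alone. Its mean $\bar\omega_0$ is nonzero. Define the smooth, positive, $\pi$-periodic function

$$
\Lambda_*(\varphi)=\exp\Big(p\int_0^\varphi(\omega_0-\bar\omega_0)\Big),\qquad\text{so that}\qquad p\omega_0-\Lambda_*'/\Lambda_*\equiv p\bar\omega_0 .
$$

**Step 2: frequencies carrying the data.** Let $d_1=2M$ and $\psi_j=\pi j/M$. At the other frequencies, indexed by $j=1,\dots,M$, set

$$
(Bh)_j=\tau(h_{2j-1}+ih_{2j}),\quad (Ax)_j=\tau r\big(\eta\cos(\varphi-\psi_j)+i\sin(\varphi-\psi_j)\big),\quad y_j=\tau^2\gamma_j,
$$

with positive $\tau$, $\eta$, and $\gamma_j$. Let $Y$ be the space of conjugate-symmetric vectors supported on these frequencies and their negatives. For $x\ne0$, the map $\mathcal B_x=\mathcal B(\cdot,x)$ is a bijection from $\mathbb R^{2M}$ onto $Y$. So Assumption 1 holds, and each $x\neq0$ has exactly one filter $h(x)$ that fits $y$. This filter does not depend on $\tau$. Its penalty on the unit circle is

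$$
\Lambda(\varphi):=\|h(v(\varphi))\|_p^p=\sum_j\gamma_j^p\,k_\eta(\varphi-\psi_j),\qquad k_\eta(\varphi)=\frac{\eta^p|\cos\varphi|^p+|\sin\varphi|^p}{(\eta^2\cos^2\varphi+\sin^2\varphi)^p}.
$$

We choose the parameters so that $\Lambda$ approximates $\Lambda_*$. As $\eta\to0$, the function $k_\eta$ stays bounded away from the points of $\pi\mathbb Z$ and tends to $|\sin\varphi|^{-p}$. By Fatou's lemma, $I_\eta=\int_0^\pi k_\eta\to\infty$. Hence $k_\eta/I_\eta$ is an approximate identity on $\mathbb R/\pi\mathbb Z$, and $\Lambda_**k_\eta/I_\eta\to\Lambda_*$ in $C^1$.

Take $\gamma_j^p=\pi\Lambda_*(\psi_j)/(MI_\eta)$, so that $\Lambda$ is a Riemann sum for this convolution. For fixed $\eta$, the kernel is Lipschitz and its one-sided derivatives have bounded variation. Thus $\Lambda$ and its one-sided derivatives $\Lambda'_\pm$ approximate the convolution and its derivative with uniform error $O(1/M)$.

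The contributions of the new rows to $S$ and to (3) vanish as $\tau\to0$. Choose $\eta$ small, then $M$ large, and then $\tau$ small. The full instance then has $L<14$ and

$$
\big|\,p\omega(\varphi)-\Lambda'_\pm(\varphi)/\Lambda(\varphi)-p\bar\omega_0\,\big|\le\tfrac12p|\bar\omega_0|\qquad\text{for all }\varphi. \tag{19}
$$

By leaving a margin, we can arrange (19) for all step sizes near $\lambda$. The points $(h(x),x)$ with $\|x\|$ large satisfy $\Psi<\frac12\|y\|^2$.

**Step 3: the force on the signal.** Consider a non-collapsing run. The residual $\mathcal B(z^k)-y$ lies in $Y$. For some $\zeta^k\in\partial\|\cdot\|_p^p(u^k)$,

$$
r_k\,\mathcal B_{v^k}^{\mathsf T}(\mathcal B(z^k)-y)=\xi_h^k-\theta r_k^{1-p}\zeta^k .
$$

The residual is therefore $O(r_k\ell_{k-1}+r_k^{-p})$. Hence $F(z^k)\to0$ and $u^k-h(v^k)\to0$. Solving for the residual and substituting it into $\nabla_xF$ gives

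$$
\nabla_xF(z^k)=\theta r_k^{-p-1}\Gamma^k+O(\ell_{k-1}),\qquad \Gamma^k=-\big(\mathcal B_{v^k}^{-1}\mathcal B(u^k,\cdot)\big)^{\mathsf T}\zeta^k. \tag{20}
$$

Differentiating $\mathcal B(h(x),x)=y$ gives $Dh(v)=-\mathcal B_v^{-1}\mathcal B(h(v),\cdot)$. So every cluster point of the bounded sequence $(v^k,\Gamma^k)$ has the form $(v,Dh(v)^{\mathsf T}\zeta)$, with $v=v(\varphi)$ and $\zeta\in\partial\|\cdot\|_p^p(h(v))$.

By homogeneity and the chain rule, $Dh(v)^{\mathsf T}\zeta$ has coordinates $(-p\Lambda,s)$ in the frame $(v,v')$, where $s\in[\Lambda'_-,\Lambda'_+]$. Thus every cluster value of

$$
Z_k:=-\langle v'(\varphi_k),\mathcal M(v^k)\Gamma^k\rangle
$$

equals $\mathcal M_{22}\Lambda\,(p\omega-s/\Lambda)$ for some $\varphi$ and such an $s$. By (19), $\operatorname{sign}(\bar\omega_0)Z_k\asymp1$.

**Step 4: summing the angles.** Since $\ell_k/r_k\to0$, we can choose the angles with $\varphi_{k+1}-\varphi_k\to0$. For large multiples $k$ of $N$, Lemma 3 and (20) give

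$$
\varphi_{k+N}-\varphi_k=\lambda\theta\,r_k^{-p-4}Z_k+O(r_k^{-3}\hat\ell_k).
$$

The second-order error $O(\hat\ell_k^2/r_k^2)$ in the angle is included, because $r_k\hat\ell_k\to0$.

By Theorem 1, the main term has a fixed sign and order $1/k$. The errors are summable. Indeed, $r_k^{-3}\ell_k\asymp k^{-1-2/(p+4)}\nu_k$, and $\sum_{j\le k}\nu_j\lesssim k$, so summation by parts applies. Therefore $\operatorname{sign}(\bar\omega_0)\varphi_k\asymp\log k$.

The increments of $\varphi_k$ tend to zero, so every unit vector is a cluster point of $v^k$. Together with $u^k-h(v^k)\to0$, this identifies the cluster set. ∎

**Corollary 2.** *On the instance of Theorem 3, start from any $z^0$ with $\Psi(z^0)<\frac12\|y\|^2$. The normalized iterates converge under BPDCA and under every constant extrapolation, but not under BPDCAe.*

*Proof.* No such run collapses, by Theorem 1. Apply Theorems 2 and 3. ∎

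**Remark 2.** The five rows of $A$ in Step 1 do not affect $\Psi$, because the filter vanishes at those frequencies. They enter the iteration only because $\nabla F_1$ and $\nabla F_2$ are evaluated at different points. The rotation is thus driven by terms that cancel in the objective.

## 4. Conclusion

When only the filter is penalized, the non-collapsing iterates of BPDCA and BPDCAe escape to infinity at the order $k^{1/(p+4)}$. Constant extrapolation preserves convergence of the normalized signal but moves part of the DC decomposition into the implicit regularizer. Periodic restarts can prevent convergence from every non-collapsing initial point.

Several questions remain. Theorems 1 and 2 include nonnegativity constraints, but the rotating instance is unconstrained, and we have not constructed one on an orthant. The period $N=3$ is not covered by Theorem 3. We have not verified Assumption 1 for the particular wavelet operator in [1]. Finally, our results are asymptotic and do not describe the finite-time advantage of BPDCAe observed there.
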